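\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\id}{\mathrm{id}}

\title[Learning rates for generated images]{Optimal learning rates for images generated by iterated random functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
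\subjclass[2020]{60J05, 28A80, 41A46, 68Q32}
\keywords{Empirical risk minimization, inverse problem for measures, iterated random function, minimax lower bound, Wasserstein distance}

\begin{document}

\begin{abstract}
Learning rates for iterated random functions measure risk under the invariant measure of the chain. Their motivating application treats an arbitrary image, that is, a probability measure on a convex body in $\R^d$, $d\ge2$, as the invariant measure of finitely many contractions. We determine how far this can be justified. Consider images that give mass $O(u^\alpha)$ to balls of radius $u$. We prove that the best Wasserstein approximation by $k$ Lipschitz maps contracting on average has worst-case error of order $k^{-1/\max\{d-\alpha,\,d/2\}}$, up to one logarithm when $\alpha=d/2$. For affine maps the order is $k^{-1/d}$, the same as for $k$ point masses. The lower bounds hold however slowly the chain contracts, and they give an error floor for empirical risk minimization that no amount of data removes. For bounded densities and $d\ge3$, order $\sqrt n$ nonlinear maps, or order $n$ affine maps, are necessary and sufficient to match the worst-case rate of $n$ independent samples. If the chain may leave the convex body, three maps approximate every image.
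\end{abstract}

\maketitle

\section{Introduction}

Let $d\ge2$, and let $\X\subseteq[0,1]^d$ be a compact convex set with nonempty interior, for instance a cube or a ball. An \emph{image} is a probability measure $\eta$ on $\X$. Let $\mathsf Y$ be a space of labels, $h_0:\X\to\mathsf Y$ a labeling function, $\HH\subseteq\mathsf Y^{\X}$ a hypothesis class and $\mathcal L:\mathsf Y\times\mathsf Y\to[0,\infty)$ a loss function. Put
\[
\mathcal L_h(x):=\mathcal L(h(x),h_0(x)),\qquad
\mathrm{er}_\eta(h):=\int\mathcal L_h\,d\eta,\qquad
\mathrm{opt}_\eta(\HH):=\inf_{h\in\HH}\mathrm{er}_\eta(h).
\]
A learner sees labeled points $X_0,\dots,X_{n-1}$ and looks for a hypothesis whose risk is close to $\mathrm{opt}_\eta(\HH)$. We study the case where the points come from a process of the following kind.

\begin{definition}[Generator]
A \emph{$k$-generator} $F$ consists of Lipschitz maps $w_1,\dots,w_k:\X\to\X$ and a probability vector $(p_1,\dots,p_k)$. It defines the iterated random function $X_n:=w_{\vartheta_n}(X_{n-1})$, where the $\vartheta_n$ are independent of each other and of $X_0$, and $\Prob(\vartheta_n=i)=p_i$. An \emph{affine $k$-generator} is defined in the same way from affine maps $w_i:\R^d\to\R^d$, which need not preserve $\X$.
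\end{definition}

Sandri\'c \cite{San} gives learning rates for contractive iterated random functions, with the risk measured under the invariant measure $\pi_F$. His leading application, \cite[Example 2.2]{San}, asserts that for every image $\eta$ and every $k\ge2$ one can arrange $\pi_F=\eta$ with $k$ affine contractions. The rates would then hold for every image, with no dependence on $k$.

Such an exact representation does not exist in general. So the learning rate for an image must contain a second term, which depends on $k$. Constant maps achieve the order $k^{-1/d}$. Nonlinear maps have infinitely many parameters, and a slowly contracting chain can compose very many maps before it forgets its starting point. One might therefore expect much better rates. We determine the best possible exponent.

\section{Main results}

We write $|\cdot|$ for the Euclidean norm, $\Lip$ for the corresponding Lipschitz constant, and $B(x,u)$ for a closed ball. The integral of $\varphi$ against $\mu$ is $\mu(\varphi)$, and the image of $\mu$ under a map $G$ is $G_*\mu$. The Wasserstein distance is
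\[
\W(\mu,\nu):=\sup_{\Lip(\varphi)\le1}|\mu(\varphi)-\nu(\varphi)|.
\]
We use the two assumptions of \cite{San}. Every generator in this article is assumed to satisfy the first.

\begin{description}
\item[(A1)] $\ell_F:=\sum_{i=1}^kp_i\Lip(w_i)<1$.
\item[(A2)] There is a constant $\ell_\HH$ with $\mathcal L_h\le\ell_\HH$ and $\Lip(\mathcal L_h)\le\ell_\HH$ for all $h\in\HH$.
\end{description}

Individual maps are allowed to expand. By (A1), the operator $\mu\mapsto\mu\mathcal P:=\sum_ip_i(w_i)_*\mu$ contracts $\W$ by the factor $\ell_F$. Hence there is a unique invariant probability measure $\pi_F$ with finite first moment, and
\begin{equation}\label{collage}
\W(\mu,\pi_F)\le\frac{\W(\mu,\mu\mathcal P)}{1-\ell_F}.
\end{equation}

We grade images by how strongly they may concentrate. For $\alpha\in[0,d]$ and $\Lambda\ge1$, let $\mathcal M_\alpha(\Lambda)$ be the set of images with
\[
\eta(B(x,u))\le\Lambda u^\alpha\qquad\text{for all }x\in\R^d,\ u>0.
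\]
These classes decrease in $\alpha$. The case $\alpha=0$ gives all images, and $\alpha=d$ gives images with bounded density. Put
\[
D:=\max\{d-\alpha,\ d/2\},\qquad
\lambda_k:=\begin{cases}\log k,&\alpha=d/2,\\ 1,&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{T1}
There are $\Lambda_0\ge1$ and $c>0$, depending only on $\X$, with the following property. For $\Lambda\ge\Lambda_0$ and $\alpha\in[0,d]$ there is $C<\infty$ such that the following hold for all $k\ge2$.
\begin{enumerate}
\item[(i)] With the infimum taken over all $k$-generators,
\[
c\,k^{-1/D}\le\sup_{\eta\in\mathcal M_\alpha(\Lambda)}\ \inf_F\W(\pi_F,\eta)\le C\lambda_k\,k^{-1/D}.
\]
\item[(ii)] With the infimum taken over all affine $k$-generators,
\[
c\,k^{-1/d}\le\sup_{\eta\in\mathcal M_\alpha(\Lambda)}\ \inf_F\W(\pi_F,\eta)\le C\,k^{-1/d}.
\]
\end{enumerate}
For any $\ell\in(0,1)$, the upper bounds are attained with $\max_i\Lip(w_i)\le\ell$, if $C$ may depend on $\ell$. Each lower bound, divided by $(\log k)^{2d+2}$, holds for all $k\ge2$ with a single image $\eta\in\mathcal M_\alpha(\Lambda)$.
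\end{theorem}

The exponent in (i) improves from $1/d$ to $2/d$ as $\alpha$ grows from $0$ to $d/2$, and is constant afterwards. For unrestricted images, arbitrary Lipschitz maps do no better in the worst case than constant ones. We do not know whether the logarithm at $\alpha=d/2$ is needed.

We turn to learning. Let $\hat\mu_n:=n^{-1}\sum_{i=0}^{n-1}\delta_{X_i}$, where $X_0$ has law $\pi_F$. Under (A2), the sample error $\sup_{h\in\HH}|\hat\mu_n(\mathcal L_h)-\mathrm{er}_\eta(h)|$ is at most $\ell_\HH\W(\hat\mu_n,\eta)$. It equals $\W(\hat\mu_n,\eta)$ when the losses are, up to additive constants, all the $1$-Lipschitz functions. An \emph{$\varepsilon$-ERM} is a measurable rule $\hat h_n\in\HH$ with $\hat\mu_n(\mathcal L_{\hat h_n})\le\inf_{h\in\HH}\hat\mu_n(\mathcal L_h)+\varepsilon$.

\begin{theorem}\label{T2}
Let $d\ge3$, $\Lambda\ge\Lambda_0$ and $\alpha\in[0,d]$. There are $c,C>0$ such that the following hold for all $n,k\ge2$.
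\begin{enumerate}
\item[(i)] With the infimum taken over all $k$-generators,
\[
c\bigl(n^{-1/d}+k^{-1/D}\bigr)\le\sup_{\eta\in\mathcal M_\alpha(\Lambda)}\inf_F\E\,\W(\hat\mu_n,\eta)\le C\bigl(n^{-1/d}+\lambda_kk^{-1/D}\bigr).
\]
For affine $k$-generators the order is $n^{-1/d}+k^{-1/d}$.
\item[(ii)] Every $\eta\in\mathcal M_\alpha(\Lambda)$ has a $k$-generator for which, under \emph{(A2)}, every $\varepsilon$-ERM satisfies
\[
\E\,\mathrm{er}_\eta(\hat h_n)-\mathrm{opt}_\eta(\HH)\le C\ell_\HH\bigl(n^{-1/d}+\lambda_kk^{-1/D}\bigr)+\varepsilon.
\]
\item[(iii)] For each $k$ there are $\eta\in\mathcal M_\alpha(\Lambda)$ and a learning problem satisfying \emph{(A2)} with $\ell_\HH=3\sqrt d$ such that, for every $k$-generator and every $\varepsilon$-ERM with $\varepsilon\le ck^{-1/D}/2$,
\[
\lim_{n\to\infty}\Prob\Bigl(\mathrm{er}_\eta(\hat h_n)-\mathrm{opt}_\eta(\HH)\ge ck^{-1/D}\Bigr)=1.
\]
\end{enumerate}
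For $d=2$ the same holds with $n^{-1/2}\log n$ in place of $n^{-1/d}$ in the upper bounds.
\end{theorem}

For $d\ge3$, the term $n^{-1/d}$ is the worst-case rate for independent samples from $\eta$. When $\alpha\ne d/2$, order $n^{D/d}$ maps are thus necessary and sufficient to match it.

The main difficulty is to make the lower bounds uniform in $\ell_F$. The one-step error $\W(\eta\mathcal P,\eta)$ cannot be bounded below, since adding the identity map with high probability makes it arbitrarily small. Maps close to the identity can also imitate flows and diffusions. We therefore compose the maps backwards and stop when the composition first leaves a neighborhood of the identity. For a suitable image, two rigidity lemmas show that, with probability bounded below, all maps but the last have moved a point by no more than the resolution of the image. The last map is one of only $k$, which limits what it can draw.

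\begin{example}
The single image in Theorem \ref{T1}(i) for $\alpha=d$ has bounded density and is not invariant for any finite family of contractions, even on a larger state space. Indeed, the maps of positive probability would preserve its support. Composing them with the nearest point projection onto $\X$ would give a generator with $\pi_F=\eta$. Thus the representation in \cite[Example 2.2]{San} fails for this image for every $k$.

The upper bounds fit the labeled model of that example. If $h_0$ is Lipschitz, choose $\ell<1/(1+\Lip(h_0))$. Then each map $(x,y)\mapsto(w_i(x),h_0(w_i(x)))$ is a contraction for the sum metric.\qed
\end{example}

The next example shows that Theorem \ref{T1}(i) needs the chain to stay in $\X$.

\begin{example}
Every image can be approximated arbitrarily well by the invariant measure of three maps of a large ball that satisfy (A1). Choose $m$ and points $x_u\in\X$, $u\in\{0,1\}^m$, such that $\nu:=2^{-m}\sum_u\delta_{x_u}$ is close to $\eta$. List the binary words of length less than $m$ as $u_1,\dots,u_N$, in order of nonincreasing length, and put $x_{u_i}:=4^i\sqrt d\,e_1$. For $a\in\{0,1\}$, let $w_a$ be the identity on $\X$, and let $w_a(x_u):=x_{ua}$ for these words.

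The maps $w_a$ are $1$-Lipschitz. Indeed, if $x_{u_i}$ has the larger norm $R$ of two distinct points, then their distance is at least $3R/4$, while both images have norm at most $R/4$. By Kirszbraun's theorem and a projection, $w_0$ and $w_1$ extend to $1$-Lipschitz self-maps of $B(0,4^N\sqrt d)$. Let $w_2\equiv x_\emptyset$ have probability $p>0$, and let $w_0$ and $w_1$ each have probability $(1-p)/2$. Then $\ell_F=1-p$. Given that $w_2$ was not used in the last $m$ steps, the stationary chain has law $\nu$. Hence the invariant measure tends to $\nu$ as $p\to0$.\qed
\end{example}

\section{Literature review}

Invariant measures of contractive systems go back to Hutchinson \cite{Hut}. Contraction on average is treated in \cite{BE,DF}. The inverse problem of fitting such a measure to a target was studied by moment matching in \cite{BD,EY}. Inequality \eqref{collage} is the version for measures of the collage theorem \cite{BEHL}. The closest earlier result that we know is due to Forte and Vrscay \cite{FV}, who approximate a target measure to any accuracy by using more and more affine maps from a fixed family. Place-dependent probabilities, which we do not allow, are considered in \cite{LMMV}. Stenflo \cite{Ste} represents every continuous law on the line exactly, by maps that need not be Lipschitz. More recently, Vacher \cite{Vac} bounds the error of a generative model by its Wasserstein collage error, and Shafiei, Shorten and Marecek \cite{SSM} analyze an algorithm that fits an invariant measure to a sample. We are not aware of earlier lower bounds in terms of the number of maps that cover nonlinear systems. Nor do we know of an upper bound on the classes $\mathcal M_\alpha(\Lambda)$ that improves on the quantization rate $k^{-1/d}$ \cite{GL}.

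A related literature concerns one Lipschitz map applied to a fixed source measure. Curves are studied in \cite{EGNS,STCKB}, and space-filling constructions are used for generative networks in \cite{BT}. Isoperimetry forces a Lipschitz image of a Gaussian measure to put mass between separated modes \cite{TIDM,SDDD}, and we use the same principle in the last step of Lemma \ref{L3}. In our problem the source is the unknown invariant measure itself, and there is no bound on the number of compositions.

Backward iteration is explained in \cite{DF}, and the martingale of measures in Lemma \ref{L3} is Furstenberg's \cite{Fur}. Obstructing Lipschitz maps with a density that oscillates at many scales is in the spirit of Burago and Kleiner \cite{BK}, although our argument is different. Convergence of $\hat\mu_n$ to $\pi_F$ in Wasserstein distance is studied in \cite{Klo,Rie}. We include a short proof of the bound that we need, and claim no novelty for it. Our proofs do not use the theorem of \cite{San}.

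\section{Proofs of Theorems \ref{T1} and \ref{T2}}

We begin with the lower bounds, and first fix some objects that depend only on $\X$. Choose $\varrho>0$, a point $o$, and a polytope $Q$ with vertex set $V$ in the interior of $\X$, such that
\[
B(o,4\varrho)\subseteq Q,\qquad \X\subseteq Q+B(0,\varrho),
\]
and such that the numbers $|v-o|$, $v\in V$, are distinct. The last condition holds for a generic $o$. Let $\beta\in(0,\varrho/10]$ be smaller than all gaps between these numbers. Put
\[
B_u:=B(o,u\beta),\qquad \eta_\infty:=\tfrac12\Unif(V)+\tfrac12\Unif(B_1).
\]
Let $b:=64^d$ and $\tau:=1/(50b\sqrt d)$. Choose $j_0\ge1$ with $4\sqrt d\,b^{-j_0}\le\beta$, and put $s:=b^{-j_0}/4$. Then $s\le\beta$ and $s\le1/(4b)$. Call $H:\R^d\to\R^d$ a \emph{near-identity} if $\Lip(H)\le1+s$ and $\max_Q|H-\id|<s$.

The first lemma says that a random map which preserves a measure close to $\eta_\infty$, and stays away from the identity, must sometimes send a vertex to the center.

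\begin{lemma}\label{L1}
There is $a\in(0,1)$, depending only on $\X$, with the following property. Let $\W(\pi,\eta_\infty)\le a$. Let $G:\R^d\to\R^d$ be a random map and $M$ a random variable with $\Lip(G)\le M$, $\E M\le1$ and $\E[G_*\pi]=\pi$. Suppose that almost surely
\begin{equation}\label{far}
M\ge1+s\qquad\text{or}\qquad\max_Q|G-\id|\ge s.
\end{equation}
Then $\Prob(G(V)\cap B_2\ne\emptyset)\ge a$.
\end{lemma}

\begin{proof}
Otherwise there is a counterexample $(\pi_n,G_n,M_n)$ for each $a=1/n$. We have $\E|G_n(0)|\le2\int|x|\,d\pi_n$, which is bounded. By the Arzel\`a--Ascoli theorem, the pairs $(G_n,M_n)$ are tight for locally uniform convergence. Let $(G,M)$ be a subsequential limit in law. By the portmanteau theorem, $\E M\le1$, and almost surely $\Lip(G)\le M$, \eqref{far} holds, and $G(V)$ misses the interior of $B_2$. For bounded $1$-Lipschitz $\varphi$ we have $|\E\eta_\infty(\varphi\circ G_n)-\eta_\infty(\varphi)|\le2/n$. Therefore
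\begin{equation}\label{bal}
\E[G_*\eta_\infty]=\eta_\infty.
\end{equation}

The following statements hold almost surely. By \eqref{bal} and continuity, $G$ maps $V\cup B_1$ into itself, so $G(V)\subseteq V$. Comparing the masses of $V$ in \eqref{bal} then gives $G(B_1)\subseteq B_1$. Let $\Delta:=\dist(\cdot,V)$. Then $\Delta\circ G\le M\Delta$, and
\[
\eta_\infty(\Delta)=\E\,\eta_\infty(\Delta\circ G)\le\E M\cdot\eta_\infty(\Delta)\le\eta_\infty(\Delta).
\]
Thus $\E M=1$ and $\Delta\circ G=M\Delta$ on $B_1$. Evaluating at a maximum point of $\Delta$ on $B_1$ gives $M\le1$. Hence $M=1$.

For $v\in V$ we now have $|G(v)-o|\le|G(v)-G(o)|+\beta\le|v-o|+\beta$. By the choice of $\beta$, this forces $|G(v)-o|\le|v-o|$. By \eqref{bal}, $\E\sum_v|G(v)-o|=\sum_v|v-o|$, so $G$ fixes every vertex. The fixed points of a $1$-Lipschitz map of Euclidean space form a convex set. Hence $G=\id$ on $Q$, which contradicts \eqref{far}.
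\end{proof}

Next we build a Cantor set of positive volume that detects small displacements. Let $\gamma\in(0,\tau]$, and let $(\gamma_j)_{j\ge j_0}$ be positive numbers with
\begin{equation}\label{gam}
\gamma_{j+1}\le2\gamma_j,\qquad\sum_{j\ge j_0}\gamma_j\le\gamma.
\end{equation}
Put $r_j:=b^{-j}$ and $g_j:=\gamma_jr_j$. Let $P_j$ be the set of points with some coordinate in $r_j\mathbb Z$. Define
\[
\K:=\{x\in\R^d:\dist(x,P_j)\ge g_j\text{ for all }j\ge j_0\},\qquad
\Gamma_J:=\sum_{j=j_0}^Jb^{j-J}\gamma_j^{-d-1}.
\]
Then $\vol([0,1]^d\setminus\K)\le2d\gamma$ and $\Gamma_J\ge\gamma_J^{-2}\ge1$.

\begin{lemma}\label{L2}
There is $C$, depending only on $d$, such that for every near-identity $H$ and every $J\ge j_0$,
\[
\vol\bigl\{y\in B_5:|H(y)-y|>\sqrt d\,r_J\bigr\}\le C\gamma+\frac{C\,\Gamma_J}{r_J}\int_{\K\cap B_6}\dist(H(x),\K)\,dx.
\]
\end{lemma}

\begin{proof}
For $y\in B_5$ let $N_j(y):=\{x:\|x-y\|_\infty\le4r_j\}$, which is contained in $B_6$. Put $c_1:=(4\sqrt d)^{-d}/2$. Call $y$ \emph{good} if, for all $j_0\le j\le J$,
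\begin{equation}\label{good}
\dist(y,P_j)\ge(1+4/\tau)g_j\qquad\text{and}\qquad\int_{\K\cap N_j(y)}\dist(H(x),\K)\,dx<c_1g_j^{d+1}.
\end{equation}
For a given $j$, the first condition fails on a set of volume at most $2d(1+4/\tau)\gamma_j$. By Fubini's theorem and Markov's inequality, the second fails on a set of volume at most $(8r_j)^dc_1^{-1}g_j^{-d-1}$ times the integral in the statement. Summing over $j$ gives the stated bound for the points that are not good. It remains to prove, for good $y$ and $j_0\le j\le J$, that
\begin{equation}\label{ind}
\|H(x)-x\|_\infty<r_j/2\qquad\text{for all }x\in N_j(y).
\end{equation}
This holds for $j=j_0$ by the choice of $s$. Assume it for some $j<J$.

The hyperplanes in $P_j$ cut space into \emph{cells} of side $r_j$. The \emph{core} of a cell is the set of its points at distance at least $2\tau r_j$ from $P_j$. We claim that $H$ maps the core of each cell contained in $N_j(y)$ into that cell.

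Let $x_0$ lie in such a core, and let $S$ be the cube of side $u:=g_j/(2\sqrt d)$ centered at $x_0$. Since $g_j\le\tau r_j$, the cube $S$ lies in the same cell, at distance at least $\tau r_j$ from $P_j$. Suppose that $\dist(x,P_i)<g_i$ for some $x\in S$ and $j_0\le i\le j$. Then $\dist(y,P_i)<4r_j+g_i$, so $g_i<\tau r_j$ by \eqref{good}. This is impossible because $P_i\subseteq P_j$. Thus only the levels $i>j$ remove points from $S$ in the definition of $\K$. In each coordinate they remove length at most
\[
\sum_{i>j}2g_i\Bigl(\frac u{r_i}+1\Bigr)\le2\gamma u+\frac{8g_j}b\le\frac u2.
\]
Hence $\vol(\K\cap S)\ge(u/2)^d$. If $H(x_0)\in P_j$, then $H(S)$ lies within $g_j/2$ of $P_j$, and so at distance at least $g_j/2$ from $\K$. The integral in \eqref{good} would then be at least $(g_j/2)(u/2)^d=c_1g_j^{d+1}$. So the image of the core avoids $P_j$. This image is connected, and by \eqref{ind} the center of the cell is mapped into the cell. The claim follows.

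Now let $x\in N_{j+1}(y)$, and take a cell containing $x$. This cell and the $2d$ cells sharing a face with it lie in $N_j(y)$. Let $x_0$ be the point of its core nearest to $x$, so that $|x-x_0|\le2\tau\sqrt d\,r_j$. Fix a coordinate $m$, and let $\phi$ be the $m$th coordinate of $H-\id$. The line through $x_0$ in direction $e_m$ meets the lower and upper faces of the cell at points $x^-$ and $x^+$. The points $x^+\pm2\tau r_je_m$ lie in the cores of adjacent cells. By the claim, their images lie on the corresponding sides of the common face. Since $H$ is $2$-Lipschitz, it follows that $|\phi(x^+)|\le4\tau r_j$. Likewise $|\phi(x^-)|\le4\tau r_j$.

As $\Lip(H)\le1+s$, the function $\phi$ increases at rate at most $s$ in direction $e_m$. Hence $\phi(x^+)-sr_j\le\phi(x_0)\le\phi(x^-)+sr_j$. Since $\phi$ is $3$-Lipschitz,
\[
|\phi(x)|\le(4\tau+s+6\tau\sqrt d)\,r_j\le\Bigl(\frac1{5b}+\frac1{4b}\Bigr)r_j<\frac{r_{j+1}}2.
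\]
This proves \eqref{ind} for $j+1$.
\end{proof}

We can now define the images. For $\alpha\in(0,d]$, let $\nu_\alpha$ be the invariant measure of the $2^d$ equally likely homotheties of ratio $2^{-d/\alpha}$ centered at the corners of $[0,1]^d$. Thus $\nu_d$ is Lebesgue measure on the cube. Put $\nu_0:=\delta_0$. Comparison with the cubes of the construction shows that $\nu_\alpha(B(x,u))\le8^du^\alpha$. It also shows that, for $u\le1$, the support of $\nu_\alpha$ is covered by at most $2^du^{-\alpha}$ cubes of side $u$.

For $v\in V$, let $\nu^v$ be the image of $\nu_\alpha$ under $x\mapsto v+\gamma x$, and let $A_v$ be its support. Put
\begin{equation}\label{eta}
\eta:=\frac1{2|V|}\sum_{v\in V}\nu^v+\Bigl(\frac12-\gamma\Bigr)\Unif(\K\cap B_1)+\gamma\Unif(\K\cap B_6).
\end{equation}
From here to the end of Lemma \ref{L3}, $C$ denotes constants that depend only on $\X$, and in particular not on $\gamma$. For small $\gamma$ the following facts are immediate. The sets $A_v$ are disjoint, and $A_v\subseteq\X\cap B(v,\varrho)$. We have $\W(\eta,\eta_\infty)\le C\gamma$. The density of $\eta$ is at most $C$ on $B_6$ and at least $\gamma$ on $\K\cap B_6$. Finally, $\eta\in\mathcal M_\alpha(C\gamma^{-d})$.

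\begin{lemma}\label{L3}
There are $\gamma,\kappa>0$, depending only on $\X$, such that the following holds for every sequence satisfying \eqref{gam} and every $J\ge j_0$. Let $r:=r_J$, and let $\eta$ be given by \eqref{eta}.
\begin{enumerate}
\item[(i)] If $kr^{d-\alpha}\le\kappa$, then $\W(\pi_F,\eta)\ge\kappa r/\Gamma_J$ for every $k$-generator.
\item[(ii)] If $\alpha=d$ and $kr^d\le\kappa$, then $\W(\pi_F,\eta)\ge\kappa r^2/\Gamma_J$ for every $k$-generator.
\item[(iii)] If $\alpha=d$ and $kr^d\le\kappa$, then $\W(\pi_F,\eta)\ge\kappa r/\Gamma_J$ for every affine $k$-generator.
\end{enumerate}
\end{lemma}

\begin{proof}
With $a$ from Lemma \ref{L1}, put $L:=2/a$ and $t:=a/(40|V|)$. We take $\gamma$ sufficiently small, and then $\kappa\le\gamma^2$ sufficiently small. Write $\pi:=\pi_F$ and $\varepsilon:=\W(\pi,\eta)$, and suppose that the asserted bound fails. In all three cases $\varepsilon<\kappa r/\Gamma_J$, and so $\W(\pi,\eta_\infty)\le a$. In cases (i) and (ii), extend the $w_i$ to $\R^d$ by first projecting onto $\X$. This does not change their Lipschitz constants.

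\smallskip
\emph{Step 1: stopping the backward iteration.} Let
\[
G_n:=w_{\vartheta_1}\circ\dots\circ w_{\vartheta_n},\qquad M_n:=\prod_{i=1}^n\Lip(w_{\vartheta_i}),
\]
with $G_0=\id$ and $M_0=1$. Let $T\ge1$ be the first $n$ for which $(G_n,M_n)$ satisfies \eqref{far}. If $n<T$, then $G_n$ is a near-identity, and $M_n\ge\Lip(G_n)\ge1/2$. Since $\E M_n=\ell_F^n\to0$, the time $T$ is almost surely finite.

The sequence $M_n$ is a nonnegative supermartingale. By invariance, $\pi(\varphi\circ G_n)$ is a martingale for every Lipschitz $\varphi$. Optional stopping, with $\varphi$ bounded, gives
\[
\E M_T\le1,\qquad\E[(G_T)_*\pi]=\pi.
\]
Write $G:=G_T$, $H:=G_{T-1}$ and $w:=w_{\vartheta_T}$. Then $G=H\circ w$, and $H$ is a near-identity. Let $\xi$ have law $\eta$ and be independent of the $\vartheta_n$. Put $Y:=w(\xi)$ and $Z:=H(Y)=G(\xi)$. Then
\begin{equation}\label{law}
\W(\operatorname{law}(Z),\eta)\le\E M_T\cdot\W(\eta,\pi)+\W(\pi,\eta)\le2\varepsilon.
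\end{equation}
Let $U$ be a Borel set and $U^r$ its open $r$-neighborhood. Testing \eqref{law} with the function $(1-\dist(\cdot,U\cap B_3)/r)_+$ gives
\begin{equation}\label{small}
\Prob(Z\in U\cap B_3)\le C\vol(U^r)+2\kappa.
\end{equation}

\smallskip
\emph{Step 2: the last map.} By Lemma \ref{L1} and Markov's inequality, with probability at least $a/2$ we have $M_T\le L$ and $G(v)\in B_2$ for some $v\in V$. We show that then $w(v)\in B_3$. This is clear if $w(v)\in Q$, because $H$ is a near-identity. Suppose that $w(v)\notin Q$. In cases (i) and (ii), $w(v)\in\X$ is within $\varrho$ of $\partial Q$, so $|G(v)-o|\ge4\varrho-s-2\varrho$. In case (iii), the segment from $o$ to $w(v)$ crosses $\partial Q$ and $H$ is affine, so $|G(v)-o|\ge4\varrho-3s$. Both bounds contradict $G(v)\in B_2$.

Let $I:=\{i:w_i(V)\cap B_3\ne\emptyset\}$. Note that $M_T\le L$ implies $\Lip(w)\le2L$. Let $\Omega_0$ be the event that $\vartheta_T\in I$, that $M_T\le L$, and that for some $v\in V$
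\[
\xi\in A_v,\qquad w(A_v)\subseteq B_4,\qquad G(A_v)\subseteq B_3.
\]
If $2L\gamma\sqrt d\le\beta$, then $\Prob(\Omega_0)\ge a/(4|V|)=10t$.

If $T>n$ and $\vartheta_{n+1}\in I$, then $G_{n+1}$ sends a vertex into $B_4$, so $T=n+1$. Hence, for $i\in I$ and every set $\mathcal B$ of maps,
\[
\Prob(\vartheta_T=i,\ H\in\mathcal B)=p_i\sum_{n\ge0}\Prob(T>n,\ G_n\in\mathcal B).
\]
Therefore $Y$ and $H$ are independent, conditionally on $\vartheta_T\in I$.

\smallskip
\emph{Step 3: the other maps hardly move $Y$.} We show that
\begin{equation}\label{om}
\Omega_1:=\Omega_0\cap\{|Z-Y|\le2\sqrt d\,r\}\qquad\text{satisfies}\qquad\Prob(\Omega_1)\ge7t.
\end{equation}
Let $f:=\dist(\cdot,\operatorname{supp}\eta)$. For a point of $B_7$, the nearest point of $\operatorname{supp}\eta$ lies in $\K$. So $f\ge\dist(\cdot,\K)$ on $B_7$, which contains $H(B_6)$. The nonnegative martingale $\pi(f\circ G_n)$ has mean $\pi(f)\le\varepsilon$. By the maximal inequality, it never exceeds $\varepsilon/t$ with probability at least $1-t$. In that case $\eta(f\circ H)\le\varepsilon/t+2\varepsilon$. Thus the event
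\[
\mathcal E:=\{\vartheta_T\in I,\ \eta(f\circ H)\le3\varepsilon/t\}
\]
satisfies $\Prob(\Omega_0\setminus\mathcal E)\le t$. On $\mathcal E$ the integral in Lemma \ref{L2} is at most $3\varepsilon/(t\gamma)$, so
\begin{equation}\label{bad}
\vol\{y\in B_5:|H(y)-y|>\sqrt d\,r\}\le C(\gamma+\kappa/\gamma)\le C\gamma.
\end{equation}

The law of $Y$ may be singular, so \eqref{bad} cannot be applied to $Y$ directly. Define the deterministic function
\[
m(y):=\min\{u\ge0:\Prob(\mathcal E,\ |H(y)-y|>u)\le t\}.
\]
It is $3$-Lipschitz, because $y\mapsto|H(y)-y|$ is, and $m\le s$ on $Q$. Since $Y$ and $H$ remain independent given $\mathcal E$,
\begin{equation}\label{quant}
\Prob(\mathcal E,\ |Z-Y|>m(Y))\le t.
\end{equation}
By \eqref{bad} and Fubini's theorem, the set $S:=\{y\in B_5:m(y)>\sqrt d\,r\}$ has volume at most $C\gamma/t$.

Consider all $y\in B_4$ with $m(y)>2\sqrt d\,r$. Let $U$ be the union of the open balls with these centers and radii $3m(y)/2$. The balls $B(y,2m(y))$ cover $U^r$, and each ball $B(y,m(y)/6)$ lies in $S$. Vitali's covering lemma gives $\vol(U^r)\le60^d\vol(S)$. By \eqref{small}, $\Prob(Z\in U\cap B_3)\le C\gamma+2\kappa\le t$. On $\Omega_0$, the conditions $|Z-Y|\le m(Y)$ and $Z\notin U$ imply $m(Y)\le2\sqrt d\,r$. Together with \eqref{quant}, this proves \eqref{om}.

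\smallskip
\emph{Step 4: case (i).} On $\Omega_1$, the point $Z\in B_3$ lies within $2\sqrt d\,r$ of one of the sets $w_i(A_v)$ with $\Lip(w_i)\le2L$. These sets are covered by $Ckr^{-\alpha}$ balls of radius $Cr$. By \eqref{small} and \eqref{om},
\[
7t\le Ckr^{d-\alpha}+2\kappa\le C\kappa.
\]
This is false for small $\kappa$.

\smallskip
\emph{Step 5: cases (ii) and (iii).} Now $\nu^v$ is uniform on the cube $A_v$. Let $q:=2$ in case (ii) and $q:=1$ in case (iii), so that $\varepsilon<\kappa r^q/\Gamma_J$. We claim that whenever $\Lip(G)\le L$ and $G(A_v)\subseteq B_3$, there is a point $z=z(G,v)$ with
\begin{equation}\label{conc}
\nu^v\{x:|G(x)-z|>d^2r\}\le C\,\Gamma_J\,r^{-q}\,\nu^v(f\circ G).
\end{equation}
Let $G^l$ be the $l$th coordinate of $G$, and let $S_l:=\{x\in A_v:\dist(G^l(x),r\mathbb Z)<g_J/2\}$. On $S_l$ we have $f\circ G\ge g_J/2$. Hence
\begin{equation}\label{wall}
\nu^v(S_l)\le\frac{2}{\gamma_Jr}\,\nu^v(f\circ G).
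\end{equation}

In case (ii), define a continuous function $\sigma:\R\to\R$ as follows. On each component of $\{u:\dist(u,r\mathbb Z)\ge g_J/2\}$ it equals the midpoint of that component, and elsewhere it has slope $1/\gamma_J$. Then $|\sigma(u)-u|\le r/2$. The gradient of $\sigma\circ G^l$ has norm at most $L/\gamma_J$, and it vanishes almost everywhere outside $S_l$. Put $z_l:=\nu^v(\sigma\circ G^l)$. The $L^1$ Poincar\'e inequality on a cube and \eqref{wall} give
\[
\nu^v\bigl(|\sigma\circ G^l-z_l|\bigr)\le C\gamma_J^{-1}\nu^v(S_l)\le C\gamma_J^{-2}r^{-1}\nu^v(f\circ G).
\]
Markov's inequality at level $r/2$, applied to each coordinate, yields \eqref{conc}.

In case (iii), take $z:=G(v)$. If $G(A_v)$ has diameter at most $d^2r$, there is nothing to prove. Otherwise some $G^l$ changes by at least $r$ along an edge of $A_v$. On each segment across $A_v$ parallel to this edge, $G^l$ is uniformly distributed on an interval of length at least $r$. So $\nu^v(S_l)\ge\gamma_J/2$. By \eqref{wall}, the right side of \eqref{conc} is then at least $1$ if $C\ge4$. This proves the claim.

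On $\Omega_1$, let $v$ be the vertex with $\xi\in A_v$. By \eqref{law}, $\E f(Z)\le2\varepsilon$. Averaging \eqref{conc} therefore gives
\[
\Prob\bigl(\Omega_1,\ |Z-z(G,v)|>d^2r\bigr)\le C\,\Gamma_J\,r^{-q}\varepsilon\le C\kappa\le t.
\]
So, with probability at least $6t$, the event $\Omega_1$ holds and $|Z-z(G,v)|\le d^2r$. In that case also $|Y-z(G,v)|\le2d^2r$. Define the deterministic sets
\[
U_{i,v}:=\bigl\{z:\bigl((w_i)_*\nu^v\bigr)(B(z,2d^2r))\ge t\bigr\}.
\]
Conditioning on the $\vartheta_n$ and on $v$, we see that the last inequality holds together with $z(G,v)\notin U_{\vartheta_T,v}$ with probability at most $t$. By a packing argument, each $U_{i,v}$ is covered by at most $1/t$ balls of radius $4d^2r$. Hence, with probability at least $5t$, the point $Z$ lies in $B_3$ and in a fixed union of at most $k|V|/t$ balls of radius $5d^2r$. By \eqref{small},
\[
5t\le Ckr^d+2\kappa\le C\kappa.
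\]
This is false for small $\kappa$.
\end{proof}

For the upper bounds, we use the image itself as a source of randomness from which each of its small pieces is drawn. From now on, constants may depend on $\X$, $\alpha$, $\Lambda$ and $\ell$.

\begin{lemma}\label{L4}
Let $\alpha\in(0,d]$, $\eta\in\mathcal M_\alpha(\Lambda)$ and $L\ge2$. For every probability measure $\nu$ on $[0,1]^d$ there is a map $\phi:[0,1]^d\to[0,1]^d$ with $\Lip(\phi)\le\sqrt d\,L$ and
\[
\W(\phi_*\eta,\nu)\le C\,e(L),\qquad\text{where}\quad
e(L):=\begin{cases}L^{-\alpha/(d-\alpha)},&\alpha<d/2,\\ L^{-1}\log L,&\alpha=d/2,\\ L^{-1},&\alpha>d/2.\end{cases}
\]
\end{lemma}

\begin{proof}
There is a surjection $[0,1]\to[0,1]^d$ that is H\"older continuous of order $1/d$ (see \cite{Mil}). Running it forwards and backwards gives a $1$-periodic surjection $\chi:\R\to[0,1]^d$ with $|\chi(u)-\chi(u')|\le C_0|u-u'|^{1/d}$. Lift $\nu$ to $[0,1]$ by sending each point to its smallest preimage there. Let $q:[0,1)\to[0,1]$ be the quantile function of the lift, extended to $\R$ by $q(u+1)=q(u)+1$. Then $q$ is nondecreasing. If $U$ is uniform on $[0,1)$, then for all $u\in\R$ and $u'>0$,
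\begin{equation}\label{q}
\chi(q(u+U))\text{ has law }\nu,\qquad\E[q(u+U+u')-q(u+U-u')]=2u'.
\end{equation}

Let $\zeta$ be uniform on $[0,1)^d$ and independent of $U$. The cube $[0,2)^d-\zeta$ contains $[0,1]^d$. Subdivide it dyadically, with cubes of side $2^{-j}$ at level $j\ge-1$. Order points lexicographically by their dyadic addresses, and let $\psi(x)$ be the $\eta$-measure of the points preceding $x$. Since $\eta$ has no atoms, $\psi_*\eta$ is uniform on $[0,1]$. If $x$ and $y$ share a cube of level $j-1$, then $|\psi(x)-\psi(y)|$ is at most the mass of that cube, hence at most $u_j:=\Lambda(2\sqrt d)^\alpha2^{-j\alpha}$. For every value of $(\zeta,U)$, the map
\[
\Phi(x):=\chi\bigl(q(\psi(x)+U)\bigr)
\]
sends $\eta$ to $\nu$. We regularize its coordinates by McShane's formula,
\[
\phi^l(x):=\inf_{y\in[0,1]^d}\bigl(\Phi^l(y)+L|x-y|\bigr).
\]
Each $\phi^l$ is $L$-Lipschitz, and $0\le\phi^l\le\Phi^l\le1$.

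Fix $x$. For $j\ge0$, let $R_j$ be the distance from $x$ to the boundary of its cube of level $j$, and let
\[
\Delta_j:=C_0\bigl(q(\psi(x)+U+u_j)-q(\psi(x)+U-u_j)\bigr)^{1/d}.
\]
If $y$ is first separated from $x$ at level $j$, then $|x-y|\ge R_j$ and $|\Phi(x)-\Phi(y)|\le\Delta_j$. Therefore
\begin{equation}\label{reg}
|\Phi(x)-\phi(x)|\le\sqrt d\,\sum_{j\ge0}(\Delta_j-LR_j)_+.
\end{equation}
The variable $R_j$ depends only on $\zeta$, and $\Prob(R_j\le u)\le2d\,2^ju$. The variable $\Delta_j$ depends only on $\psi(x)+U$ modulo $1$, which is uniform given $\zeta$. So $\Delta_j$ and $R_j$ are independent. By \eqref{q}, $\E\Delta_j^d\le C2^{-j\alpha}$. As $d\ge2$, we obtain
\[
\E(\Delta_j-LR_j)_+\le\min\Bigl\{\E\Delta_j,\ \frac{2d\,2^j}{L}\,\E\Delta_j^2\Bigr\}\le C\min\Bigl\{2^{-j\alpha/d},\ \frac{2^{j(1-2\alpha/d)}}L\Bigr\}.
\]
For $\alpha>d/2$, sum the second terms. For $\alpha\le d/2$, split the sum where $2^{j(1-\alpha/d)}=L$. In each case the sum over $j$ is at most $Ce(L)$. Hence there is a value of $(\zeta,U)$ for which the $\eta$-integral of the right side of \eqref{reg} is at most $Ce(L)$. Since $\Phi_*\eta=\nu$, the corresponding $\phi$ is as required.
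\end{proof}

\begin{lemma}\label{L5}
For every $k$-generator and all $n\ge2$, we have $\E\W(\hat\mu_n,\pi_F)\le Cn^{-1/d}/(1-\ell_F)$ if $d\ge3$. For $d=2$ the same holds with an extra factor $\log n$.
\end{lemma}

\begin{proof}
Let $\mathcal D_j$ be the partition of $[0,1]^d$ into $2^{jd}$ dyadic cubes. For probability measures $\mu,\nu$ on $[0,1]^d$ and $N\ge1$, we use the standard bound \cite[Proposition 1]{WB}
\[
\W(\mu,\nu)\le C2^{-N}+C\sum_{j=1}^N2^{-j}\sum_{S\in\mathcal D_j}|\mu(S)-\nu(S)|.
\]
Apply it to $\mu=n^{-1}\sum_{i=1}^n\delta_{X_i}$ and $\nu=\hat\mu_n\mathcal P$. Then $\mu(S)-\nu(S)$ is an average of martingale differences, with second moment at most $\pi_F(S)/n$. So the inner sum has mean at most $2^{jd/2}n^{-1/2}$. Choose $2^N$ of order $n^{1/d}$, note that $\W(\mu,\hat\mu_n)\le\sqrt d/n$, and apply \eqref{collage} to $\hat\mu_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
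\emph{Lower bounds.} Fix $\gamma$ and $\kappa$ as in Lemma \ref{L3}. Choose $\Lambda_0$ so that, for every $\alpha$, both $\Unif(\X)$ and the image \eqref{eta} lie in $\mathcal M_\alpha(\Lambda_0)$.

For (i) with $\alpha\le d/2$, let $J\ge j_0$ be minimal with $kr_J^{d-\alpha}\le\kappa$. Then $r_J\ge ck^{-1/(d-\alpha)}$, and we apply Lemma \ref{L3}(i). For (i) with $\alpha>d/2$, and for (ii), use the image built from $\nu_d$, which lies in every $\mathcal M_\alpha(\Lambda_0)$. Let $J\ge j_0$ be minimal with $kr_J^d\le\kappa$. Then $r_J\ge ck^{-1/d}$, and we apply Lemma \ref{L3}(ii) or (iii). In each case we obtain the required bound divided by $\Gamma_J$.

The sequence $\gamma_j:=\gamma2^{-|j-J|}/3$ satisfies \eqref{gam}, and gives $\Gamma_J\le2(3/\gamma)^{d+1}$ because $b\ge2^{d+2}$. This proves the lower bounds in (i) and (ii). The sequence $\gamma_j:=\gamma/(2j^2)$ also satisfies \eqref{gam}, and does not depend on $k$. It gives $\Gamma_J\le2(2/\gamma)^{d+1}J^{2d+2}$. Since $J$ is at most a constant depending on $\X$ times $\log k$, the statement about a single image follows.

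\emph{Upper bounds.} Let $m:=\lfloor k^{1/d}\rfloor$. Partition $[0,1]^d$ into $m^d$ cubes $S_i$ of side $1/m$, and put $p_i:=\eta(S_i)$. Unused maps receive probability zero. When $p_i>0$, let $\eta_i$ be $\eta$ conditioned on $S_i$. If each $w_i$ is constant, with value in $S_i\cap\X$, then $\W(\pi_F,\eta)\le\sqrt d/m$. This settles (ii), the case $\alpha=0$, and every bounded range of $k$.

In the remaining cases we may assume that $L:=\ell m/\sqrt d\ge2$. Apply Lemma \ref{L4} to $\eta_i$ rescaled to the unit cube, scale back, and project onto $\X$. This gives $w_i:\X\to\X$ with $\Lip(w_i)\le\ell$ and $\W((w_i)_*\eta,\eta_i)\le Ce(L)/m$. Since $\eta=\sum_ip_i\eta_i$, inequality \eqref{collage} gives
\[
\W(\pi_F,\eta)\le\frac{C\,e(L)}{(1-\ell)m}\le C\lambda_kk^{-1/D}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The upper bounds in (i) follow from Lemma \ref{L5}, applied to the generators just constructed with $\ell=1/2$. They imply (ii), because the excess risk of an $\varepsilon$-ERM is at most $2\ell_\HH\W(\hat\mu_n,\eta)+\varepsilon$.

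By stationarity and Jensen's inequality, $\E\W(\hat\mu_n,\eta)\ge\W(\pi_F,\eta)$. So Theorem \ref{T1} gives the terms in $k$ in the lower bounds of (i). For $\eta=\Unif(\X)$, any $n$ balls of radius $cn^{-1/d}$ carry at most half of the mass. Hence $\W(\hat\mu_n,\eta)\ge cn^{-1/d}/2$ for every sample, which gives the term in $n$.

For (iii), choose $\eta$ and $u\le1$ of order $k^{-1/D}$ such that $\W(\pi_F,\eta)\ge u$ for every $k$-generator. Let $\mathsf Y=\R$, $h_0=0$ and $\mathcal L(y,y')=|y-y'|$. Let $\HH$ consist of the constant $\sqrt d$ and of all functions
\[
\sqrt d+u/2+\varphi,\qquad\text{where }\Lip(\varphi)\le1\text{ and }\eta(\varphi)=0.
\]
These functions take values in $[0,3\sqrt d]$, so $\mathcal L_h=h$ and (A2) holds. The constant $\sqrt d$ is optimal, and every other hypothesis has excess risk $u/2$. The infimum of the empirical risk over the other hypotheses is $\sqrt d+u/2-\W(\hat\mu_n,\eta)$. By Lemma \ref{L5}, $\W(\hat\mu_n,\eta)>3u/4$ with probability tending to one. On this event, no $\varepsilon$-ERM with $\varepsilon\le u/4$ selects the constant $\sqrt d$.
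\end{proof}

\end{document}
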